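\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{On non-Gaussian eigenvalue counts in symplectic ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

\begin{quotation}
Kargin's central limit theorem for Pfaffian point fields assumes that the eigenvalues of the kernel lie in $[0,1]$. We show that this assumption cannot be removed even for symplectic ($\beta=4$) random matrix ensembles. We construct a positive Schwartz weight and a union of intervals, both independent of the matrix size $N$, for which the number of points has variance of order $N$ and a non-Gaussian limit law. The restricted kernel has eigenvalues with imaginary parts of order $\sqrt N$. In the other direction, for every weight on the line and every Borel set, we prove that the eigenvalues of the restricted kernel are $O(\sqrt{N\log N})$ and that the variance is $O(N\log N)$. The order of the variance bound is optimal.
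\end{quotation}

\section{Introduction}

For a determinantal point field with a Hermitian kernel, the number of points in a set is asymptotically Gaussian as soon as its variance tends to infinity. Nothing needs to be known about the shape of the set. This is the theorem of Costin and Lebowitz \cite{cl} and Soshnikov \cite{sosh}, and it is explained by the fact that the count is distributed as a sum of independent Bernoulli variables \cite{hkpv}. We ask whether the same principle holds for the following Pfaffian fields.

\begin{definition}\label{def}
Let $w\ge0$ be a measurable function on $\R$ with
$0<\int(1+|x|)^{4N-4}w(x)\,dx<\infty$. The \emph{symplectic ensemble} with weight $w$ and $N$ points is the random point field with joint density proportional to
\begin{equation}\label{density}
\prod_{1\le i<j\le N}(x_j-x_i)^4\prod_{j=1}^N w(x_j).
\end{equation}
The number of its points in a Borel set $A$ is denoted by $\cN_N(A)$.
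\end{definition}

These points are the eigenvalues of an invariant ensemble of self-dual real quaternion matrices. They form a Pfaffian field whose quaternion kernel $K_N$ is a projection of rank $N$ (see the Appendix). In the terminology of Kargin \cite{kargin}, it is quasi-real with eigenvalues equal to $1$. If $\lambda_1,\dots,\lambda_N$ are the eigenvalues of the restriction of $K_N$ to $A$, then by \cite[Theorem 1.8]{kargin}
\begin{equation}\label{pgf}
\E z^{\cN_N(A)}=\prod_{j=1}^N\bigl(1+(z-1)\lambda_j\bigr).
\end{equation}
The reader may take (\ref{pgf}) as the definition of the $\lambda_j$.

Kargin deduced a central limit theorem for finite-rank Pfaffian fields with diverging variance, assuming that all $\lambda_j$ lie in $[0,1]$ \cite[Theorem 1.9]{kargin}. He asked whether this assumption holds for intervals in the circular and Gaussian symplectic ensembles. The question was discussed further in \cite{fl,fk}. Recently Nikeghbali \cite{nik} showed that counts in half-lines are Bernoulli sums for every positive continuous weight and every exponent $\beta>0$ in place of $4$. Wang and Xu \cite{wx} proved a central limit theorem for Pfaffian fields under a different set of hypotheses, built around a finite-rank commutator condition.

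For $\beta=2$ no hypothesis on the weight or the set is needed. The same is true for $\beta=1$: after discretization of the weight, the Bernoulli decomposition follows from Purbhoo's theorem on stable polynomials \cite{purbhoo} (see also \cite[Section 1.3]{nik}). One might therefore expect the assumption on the $\lambda_j$ to be dispensable for $\beta=4$ too. Our main result shows that it is not.

\begin{theorem}\label{thm_limit}
For every $\alpha>0$ there are a strictly positive Schwartz function $w$ on $\R$ and a locally finite union $A$ of compact intervals, both independent of $N$, such that for the symplectic ensembles with weight $w$
\begin{equation}\label{limit}
\frac{2\cN_N(A)-N}{\sqrt N}\longrightarrow G+2\sqrt\alpha\,(2Y-1),\qquad N\to\infty,
\end{equation}
in distribution and with all exponential moments. Here $G$ is standard Gaussian, $Y$ has the $\mathrm{Beta}(\alpha,\alpha+1)$ distribution, and they are independent. In particular,
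\[
\Var\cN_N(A)\sim\frac N4\Bigl(1+\frac{8\alpha^2}{(2\alpha+1)^2}\Bigr),
\]
and the standardized count has a non-Gaussian limit.
\end{theorem}

Thus, among the three classical values of $\beta$, the principle fails only for $\beta=4$. The weight is explicit and very lacunary, and we make no such claim for the classical weights. Non-Gaussian limits are known for smooth linear statistics of multi-cut ensembles \cite{pastur,shch}, but there the variance stays bounded, and the effect is present for $\beta=2$ as well.

The example also shows how far from $[0,1]$ the restriction of a quasi-real projection can move the eigenvalues.

\begin{corollary}\label{cor_lower}
The Kummer function ${}_1F_1(\alpha;2\alpha+1;\zeta)$ has infinitely many zeros, none of them real. For each zero $\zeta$, with $w$ and $A$ as in Theorem \ref{thm_limit}, the restriction of $K_N$ to $A$ has an eigenvalue $\lambda^{(N)}$ such that
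$\lambda^{(N)}/\sqrt N\to-2\sqrt\alpha/\zeta$.
\end{corollary}

How much worse can it get? A sum of $N$ independent Bernoulli variables has variance at most $N/4$, whereas a general count can have variance of order $N^2$. Our second result is that a symplectic ensemble never loses more than a logarithm. We write $\log^+m=\max(\log m,0)$.

\begin{theorem}\label{thm_var}
Consider any ensemble in Definition \ref{def}. Let $A$ be a Borel set and $m=\E\cN_N(A)$. If $f$ is a bounded real measurable function vanishing outside $A$, then
\[
\Var\sum_j f(x_j)\le(6+5\log^+m)\,\E\sum_j f(x_j)^2 .
\]
In particular, $\Var\cN_N(A)\le m(6+5\log^+m)$.
\end{theorem}

\begin{corollary}\label{cor_upper}
In the setting of Theorem \ref{thm_var}, let $v=N(6+5\log N)$. Then
$\Prob(|\cN_N(A)-m|\ge s)\le2e^{-s^2/(2v)}$ for $s\ge0$, and every eigenvalue of the restriction of $K_N$ to $A$ satisfies $|\lambda_j|<2\sqrt v$.
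\end{corollary}

The logarithm in Theorem \ref{thm_var} is necessary. This follows from an estimate of Jiang and Matsumoto \cite{jm} for the circular ensemble. Hence the supremum of $\Var\cN_N(A)$ over all weights and sets has order exactly $N\log N$. By Corollaries \ref{cor_lower} and \ref{cor_upper}, the supremum of $|\lambda_j|$ lies between $c\sqrt N$ and $C\sqrt{N\log N}$ for large $N$. We do not close this last gap.

The idea behind Theorem \ref{thm_limit} is as follows. The weight is concentrated on widely separated cells, each made of two short intervals at relative distance $\varepsilon$. The first $k$ cells typically hold either $k$ or $k-1$ points, and a sign $q_k$ records which. This sign biases the choice between the two intervals of a cell by an amount of order $\varepsilon$. It is reversed with probability of order $\varepsilon^{\beta/2}=\varepsilon^2$. Between two reversals the bias therefore adds up to $\varepsilon^{-1}$, which is also the size of the Gaussian noise.

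Describing a one-dimensional Coulomb system by a Markov chain for the enclosed charge is an idea that goes back to Lenard \cite{lenard}. Our chain turns out to be a turning coin, for which Beta occupation laws are known from Dietz and Sethuraman \cite{ds} and Engl\"ander and Volkov \cite{ev}. We prove the version that we need.

Section \ref{sec_weight} constructs the weight and reduces the ensemble to this chain. Section \ref{sec_limit} proves Theorem \ref{thm_limit} and Corollary \ref{cor_lower}. Section \ref{sec_var}, which can be read independently, proves Theorem \ref{thm_var} and Corollary \ref{cor_upper}. Section \ref{sec_cse} treats the circular ensemble, and the Appendix collects the formulas for the kernel.

\section{A lacunary weight}\label{sec_weight}

Fix $\alpha>0$. In this section and the next, the positive constants $c$ and $C$ depend only on $\alpha$. For $k\ge1$ define $r_k$, $\delta_k$, $\varepsilon_k$ and $d_k$ by
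\[
r_k=e^{k^3},\qquad \delta_k=\frac{\alpha}{k+\alpha},\qquad
2\sinh\frac{\varepsilon_k}2=\sqrt{\delta_k},\qquad
d_1=1,\quad d_{k+1}=\frac{\delta_k}{\delta_{k+1}}\,r_{k+1}^4\,d_k .
\]
Then $0<\varepsilon_k<1$, $\varepsilon_k\sim\sqrt{\alpha/k}$, $2\cosh\varepsilon_k=2+\delta_k$, and $1<\delta_k/\delta_{k+1}<2$. Let
\[
J_k^{\pm}=\bigl\{x>0:\ |\log(x/r_k)\mp\varepsilon_k/2|\le2^{-k-1}\varepsilon_k\bigr\}.
\]
We call $J_k=J_k^-\cup J_k^+$ the $k$-th \emph{cell}. It lies in $[r_k/e,\,er_k]$. Since $r_{k+1}/r_k\ge e^7$, all the intervals $J_k^\pm$ are disjoint.

Let $\nu_k^\pm$ be probability densities supported on $J_k^\pm$, obtained from one smooth bump function by affine changes of variable, and put $\nu_k=\nu_k^-+\nu_k^+$. The weight and the set are
\begin{equation}\label{weight}
w(x)=e^{-x^2}+\sum_{k\ge1}d_k\,r_k^{-2}\,x^{6-4k}\,\nu_k(x),\qquad A=\bigcup_{k\ge1}J_k^+ .
\end{equation}
We have $\log d_k=k^4+O(k^3)$, and the lengths of the $J_k^\pm$ are bounded below. So the $k$-th term of the sum, and any fixed derivative of it, is at most $\exp(-3k^4+O(k^3))$ in absolute value. Hence $w$ is a positive Schwartz function.

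Order the points so that $|x_1|<\dots<|x_N|$. On this region the density (\ref{density}) is proportional to
\begin{equation}\label{ordered}
\prod_{i<j}\Bigl(1-\frac{x_i}{x_j}\Bigr)^4\prod_{j=1}^N\pi_j(x_j),\qquad \pi_j(x)=\frac{x^{4j-4}w(x)}{d_j}.
\end{equation}
The $k$-th term of the sum in (\ref{weight}) contributes to $\pi_j$ the function
\[
\gamma_{jk}\,(x/r_k)^{4(j-k)+2}\,\nu_k(x),\qquad \gamma_{jk}=\frac{d_k}{d_j}\,r_k^{4(j-k)} .
\]
Write $\pi_j=g_j+b_j$, where $g_j$ consists of the terms $k=j$ and $k=j+1$:
\begin{equation}\label{good}
g_j(x)=\Bigl(\frac x{r_j}\Bigr)^2\nu_j(x)+\frac{\delta_j}{\delta_{j+1}}\Bigl(\frac x{r_{j+1}}\Bigr)^{-2}\nu_{j+1}(x).
\end{equation}
Then $b_j\ge0$, and we claim that
\begin{equation}\label{masses}
\int g_j\le C,\qquad \int b_j\le Ce^{-2j^2}.
\end{equation}
The first bound is clear. For $k\ge j+2$,
\[
\gamma_{jk}\le2^{k-j}\prod_{l=j+1}^{k-1}(r_l/r_k)^4\le2^{k-j}e^{-12j^2(k-j-1)}.
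\]
The corresponding term has integral at most $2e^{4(k-j)}\gamma_{jk}$, and these integrals sum to at most $Ce^{-12j^2}$. For $k<j$,
\[
\gamma_{jk}\le\prod_{l=k+1}^{j}(r_k/r_l)^4\le e^{-12(j-1)^2},
\]
so these terms contribute at most $2je^{4j-12(j-1)^2}$. The Gaussian term contributes $\Gamma(2j-3/2)/d_j$, and $d_j\ge e^{4j^3}$ for $j\ge2$. This proves (\ref{masses}).

Expanding $\prod_j(g_j+b_j)$ in (\ref{ordered}) gives a joint law for the points and a collection of marks. We call the index $j$ \emph{regular} if it carries $g_j$ and \emph{irregular} if it carries $b_j$. Let $M$ be the largest irregular index, with $M=0$ if there is none.

\begin{lemma}\label{lem_irregular}
For all $N\ge n\ge1$ we have $\Prob(M=n)\le C^ne^{-n^2/2}$.
\end{lemma}

\textbf{Proof:} Let $Z'>0$ be the integral of
$\prod_{n<i<j}(1-x_i/x_j)^4\prod_{j>n}g_j(x_j)$ over $0<x_{n+1}<\dots<x_N$, with $Z'=1$ if $n=N$.

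Suppose that $M=n$. The pairs $i<j\le n$ contribute to (\ref{ordered}) a factor at most $16^{n(n-1)/2}\le4^{n^2}$. If $i\le n<N$, then $|x_i|\le x_{n+1}\le er_{n+2}$, while $x_j\ge r_j/e$ for $j>n$. Therefore
\[
\prod_{j>n}\Bigl(1-\frac{x_i}{x_j}\Bigr)^4\le16^2\prod_{j\ge n+3}\Bigl(1+\frac{e^2r_{n+2}}{r_j}\Bigr)^4\le C .
\]
By (\ref{masses}), the unnormalized mass of $\{M=n\}$ is at most $C^n4^{n^2}e^{-2n^2}Z'$.

To bound the total mass from below, keep only the first term of $g_j$ for $j\le n$, and keep $g_j$ for $j>n$. The inequalities $x_1<\dots<x_{n+1}$ then hold automatically. For $i\le n$ and $j>i$ we have $0<x_i/x_j\le e^{2-7(j-i)}$, so $\prod_{j>i}(1-x_i/x_j)^4\ge c$. The first term of $g_j$ has integral at least $2e^{-2}$. Hence the total mass is at least $c^nZ'$. The lemma follows because $2-\log4>1/2$. $\square$

\medskip
Next we describe the regular part of the configuration.

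\begin{definition}\label{def_chain}
Let $2\le L\le N$ and $q_L\in\{-1,1\}$. The \emph{turning chain} $(q_k,\xi_k)_{L<k\le N+1}$ is defined as follows. Take independent Bernoulli variables $\eta_k$ with
\[
\Prob(\eta_k=1)=p_k:=\frac{\delta_k}{2+2\delta_k}=\frac{\alpha}{2k+4\alpha},
\]
set $q_k=(-1)^{\eta_k}q_{k-1}$, and condition on $q_{N+1}=-1$. Given these variables, the $\xi_k$ are independent. If $\eta_k=1$, then $\xi_k=0$. If $\eta_k=0$, then $\xi_k=\pm1$ with mean $q_k\tanh\varepsilon_k$.
\end{definition}

We use the same letters for the corresponding quantities in the ensemble. On the event $\{M\le L-2\}$, put $q_j=1$ if $x_j\in J_j$ and $q_j=-1$ if $x_j\in J_{j+1}$, for $L\le j\le N$. Also put
\[
q_{N+1}=-1,\qquad \xi_k=\cN_N(J_k^+)-\cN_N(J_k^-),\qquad S_{L,N}=\sum_{k=L+1}^{N+1}\xi_k .
\]
At most $L$ points lie outside $J_{L+1}\cup\dots\cup J_{N+1}$, so
\begin{equation}\label{error}
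|2\cN_N(A)-N-S_{L,N}|\le L .
\end{equation}

\begin{lemma}\label{lem_chain}
Let $2\le L\le N$. On the event $\{M\le L-2\}$, condition on all the marks, on $x_1,\dots,x_{L-1}$, on $q_L$, and on $x_L$ if $q_L=1$. Then:

(i) the conditional law of $(q_k,\xi_k)_{L<k\le N+1}$ is within $C2^{-L}$ of the law of the turning chain in total variation;

(ii) for real $t$, the conditional expectation of $\exp(tS_{L,N}/\sqrt N)$ is at most $Ce^{C(|t|+t^2)}$.
\end{lemma}

\textbf{Proof:} The index $L-1$ is regular, so the points on which we condition have modulus at most $er_L$. The other points lie in the cells $J_k$ with $L<k\le N+1$. The cell $J_k$ contains $x_{k-1}$ exactly when $q_{k-1}=-1$, contains $x_k$ exactly when $q_k=1$, and contains no other point.

Consider the pairs $i<j$ with $x_j\in J_k$ and $x_i\notin J_k$. There are at most $2k$ of them, and each satisfies $|x_i/x_j|\le e^{2-3(k-1)^2}$. The product of $(1-x_i/x_j)^4$ over all such pairs and all $k>L$ is therefore $\exp(O(2^{-L}))$, uniformly in the configuration. Delete these factors from (\ref{ordered}), and call the resulting conditional law the \emph{decoupled law}. The true conditional law has density $\exp(O(2^{-L}))$ with respect to it.

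By (\ref{good}), the decoupled density is a product of one factor for each cell. Put $h_k(1)=1$ and $h_k(-1)=\delta_k$, and multiply the factor of $J_k$ by $h_k(q_k)/h_{k-1}(q_{k-1})$. This does not change the law, since the product of the multipliers telescopes and both $q_L$ and $q_{N+1}$ are fixed. The factors become
\[
\begin{array}{c|c|c}
(q_{k-1},q_k)&\text{points in }J_k&\text{factor}\\ \hline
(1,1)&x&(x/r_k)^{2}\nu_k(x)\\
(-1,-1)&x&(x/r_k)^{-2}\nu_k(x)\\
(1,-1)&\text{none}&\delta_k\\
(-1,1)&x<y&\delta_k^{-1}\bigl(2\sinh(\tfrac12\log(y/x))\bigr)^4\nu_k(x)\nu_k(y).
\end{array}
\]
In the last line we used $(y/x)^2(1-x/y)^4=\bigl(2\sinh(\tfrac12\log(y/x))\bigr)^4$.

Now integrate over the positions. In the first two lines, the value $\xi_k=\pm1$ has mass $\exp(\pm q_k\varepsilon_k+O(2^{-k}))$, and the total mass is $(2+\delta_k)\exp(O(2^{-k}))$. In the last line, if $x\in J_k^-$ and $y\in J_k^+$, then $|\log(y/x)-\varepsilon_k|\le2^{-k}\varepsilon_k$. Thus $\xi_k=0$ has mass $\delta_k\exp(O(2^{-k}))$. If both points lie in the same interval, then $\log(y/x)\le2^{-k}\varepsilon_k$, so the values $\xi_k=\pm2$ have mass $O(16^{-k}\delta_k)$.

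Up to factors $\exp(O(2^{-k}))$, keeping the sign therefore has weight $2+\delta_k$ and reversing it has weight $\delta_k$. Hence the decoupled law of the signs has density $\exp(O(2^{-L}))$ with respect to their law in the turning chain. Given the signs, the $\xi_k$ are independent under the decoupled law, and the law of $\xi_k$ is within $O(2^{-k})$ in total variation of the one in Definition \ref{def_chain}. Summing over $k>L$ proves (i).

Given the signs, we also have $|\xi_k|\le2$, and the mean of $\xi_k$ under the decoupled law is $O(k^{-1/2})$. Hoeffding's lemma gives (ii) for the decoupled law, and the bound on the density transfers it to the true law. $\square$

\section{Number of points in the lacunary ensemble}\label{sec_limit}

\begin{lemma}\label{lem_limit}
For the turning chain with fixed $L$ and either value of $q_L$, the sum $N^{-1/2}\sum_{k=L+1}^{N+1}\xi_k$ converges in distribution to $G+2\sqrt\alpha(2Y-1)$.
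\end{lemma}

\textbf{Proof:} The condition $q_{N+1}=-1$ prescribes the parity of $\sum_k\eta_k$. Fix $0<\tau<1$. Before conditioning,
\[
\E(-1)^{\sum_{L<k\le\tau N}\eta_k}=\prod_{L<k\le\tau N}(1-2p_k)\longrightarrow0 .
\]
So the condition has probability $1/2+o(1)$ whatever the values of $(\eta_k)_{k>\tau N}$, and it changes the joint law of these variables by $o(1)$ in total variation. It also follows that the conditional expectation of $\sum_k\eta_k$ is $O(\log N)$.

Since $p_k\sim\alpha/(2k)$, the points $\sqrt{(k-1)/N}$ with $\eta_k=1$ converge in distribution, away from zero, to a Poisson process on $(0,1]$ with intensity $\alpha\,ds/s$. The points of this process are $s_n=U_1\cdots U_n$, where the $U_i$ are independent and $\Prob(U_i\le s)=s^\alpha$. Let $q(s)$ equal $-1$ on $(s_1,1]$ and change sign at every $s_n$. Then
\[
\int_0^1q(s)\,ds=2Y-1,\qquad Y=s_1-s_2+s_3-\cdots .
\]
We have $Y=U_1(1-Y')$, where $Y'$ is a copy of $Y$ independent of $U_1$. Since $\E U_1<1$, the corresponding map of probability laws on $[0,1]$ is a contraction in the Wasserstein metric, and it has only one fixed point. If $Y'$ has the $\mathrm{Beta}(\alpha,\alpha+1)$ law, then, in terms of rising factorials,
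\[
\E\bigl(U_1(1-Y')\bigr)^n=\frac{\alpha}{\alpha+n}\,\frac{(\alpha+1)_n}{(2\alpha+1)_n}=\frac{(\alpha)_n}{(2\alpha+1)_n}=\E (Y')^n .
\]
Thus $Y$ has the $\mathrm{Beta}(\alpha,\alpha+1)$ law.

Given the signs, the mean of the normalized sum is
\[
D_N=\frac1{\sqrt N}\sum_k(1-\eta_k)q_k\tanh\varepsilon_k .
\]
The terms with $k\le\tau N$ contribute $O(\sqrt\tau)$, and removing the factors $1-\eta_k$ changes $D_N$ by $o(1)$ in probability. For $k>\tau N$,
\[
\frac{\tanh\varepsilon_k}{\sqrt N}=\bigl(2\sqrt\alpha+o(1)\bigr)\Bigl(\sqrt{k/N}-\sqrt{(k-1)/N}\Bigr).
\]
Letting $N\to\infty$ and then $\tau\to0$, we obtain $D_N\to2\sqrt\alpha(2Y-1)$ in distribution.

The conditional variance is $N^{-1}\sum_k(1-\eta_k)(1-\tanh^2\varepsilon_k)$, which tends to $1$ in probability. The $\xi_k$ are bounded and conditionally independent. Hence, for real $t$, the conditional characteristic function of the normalized sum is $e^{itD_N-t^2/2}+o(1)$ in probability. Taking expectations completes the proof. $\square$

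\medskip
\textbf{Proof of Theorem \ref{thm_limit}:} Let $X_N=(2\cN_N(A)-N)/\sqrt N$, and let $X$ be the right-hand side of (\ref{limit}). By (\ref{error}) and Lemmas \ref{lem_chain}(i) and \ref{lem_limit}, for every real $t$ and every $L\ge2$,
\[
\limsup_{N\to\infty}\bigl|\E e^{itX_N}-\E e^{itX}\bigr|\le C2^{-L}+2\sup_N\Prob(M>L-2).
\]
By Lemma \ref{lem_irregular}, the right-hand side tends to zero as $L\to\infty$. Thus $X_N\to X$ in distribution.

On the event $\{M=n\}$ with $n+2\le N$, apply (\ref{error}) and Lemma \ref{lem_chain}(ii) with $L=n+2$. If $n+2>N$, then simply $|X_N|\le n+2$. It follows that for real $t$
\begin{equation}\label{mgf}
\E e^{tX_N}\le Ce^{C(|t|+t^2)}\,\E e^{|t|(M+2)} .
\end{equation}
By Lemma \ref{lem_irregular}, this is bounded in $N$ for each $t$. Therefore all exponential moments and all moments converge.

The formula for the variance follows from $\Var Y=\alpha/(2(2\alpha+1)^2)$. The $\mathrm{Beta}(\alpha,\alpha+1)$ law has a positive third cumulant, so $X$ is not Gaussian. $\square$

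\medskip
\textbf{Proof of Corollary \ref{cor_lower}:} The function $\Phi(\zeta)=\E e^{\zeta Y}={}_1F_1(\alpha;2\alpha+1;\zeta)$ is entire of exponential type and positive on $\R$. If it had finitely many zeros, it would be a nonzero polynomial times $e^{b\zeta}$ with $b$ real. This is impossible, since $\Phi$ tends to zero along the imaginary axis by the Riemann--Lebesgue lemma.

By (\ref{mgf}) and Vitali's theorem,
\[
\E e^{tX_N}\longrightarrow e^{t^2/2-2\sqrt\alpha\,t}\,\Phi(4\sqrt\alpha\,t)
\]
locally uniformly in $t\in\mathbb{C}$. If $\Phi(\zeta)=0$, Hurwitz's theorem gives zeros $t_N\to\zeta/(4\sqrt\alpha)$ of the left-hand side. Then $z_N=e^{2t_N/\sqrt N}$ is a zero of (\ref{pgf}). So $\lambda^{(N)}=1/(1-z_N)$ is an eigenvalue, and $\lambda^{(N)}/\sqrt N\to-2\sqrt\alpha/\zeta$. $\square$

\section{Variance bound for arbitrary weights}\label{sec_var}

Now let $w$ be any weight in Definition \ref{def}, and put $d\mu=w\,dx$. Let $V$ be the space of real polynomials of degree at most $2N-1$, with the non-degenerate skew form
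\[
\omega(f,g)=\int(fg'-f'g)\,d\mu .
\]
For $y\in\R$, define $\kappa(\cdot,y)\in V$ by
\begin{equation}\label{reproducing}
\omega\bigl(g,\kappa(\cdot,y)\bigr)=g(y),\qquad g\in V .
\end{equation}
The polynomial $\kappa(x,y)$ is antisymmetric, so $H(x,y)=\kappa(x,y)/(x-y)$ is a symmetric polynomial.

We use the following standard facts, which are recalled in the Appendix. The kernel $H$ is pointwise positive and positive semidefinite, and the first two correlation functions with respect to $\mu$ are
\begin{equation}\label{correlations}
R_1(x)=H(x,x),\qquad
R_2(x,y)=R_1(x)R_1(y)+\partial_x\kappa\,\partial_y\kappa-\kappa\,\partial_x\partial_y\kappa .
\end{equation}
We also write $H$ for the integral operator on $L^2(\mu)$, and put $H_A=\mathbf 1_AH\mathbf 1_A$.

The proof rests on one elementary identity. If $r$ and $s$ are real polynomials of degree at most $2N-2$ and $y\in\R$, then the product rule gives
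\begin{equation}\label{basic}
\omega\bigl(r,(\cdot-y)s\bigr)+\omega\bigl(s,(\cdot-y)r\bigr)=2\int rs\,d\mu .
\end{equation}
For example, the choice $r=s=H(\cdot,y)$ together with (\ref{reproducing}) yields
\begin{equation}\label{sumrule}
\int H(x,y)^2\,d\mu(x)=R_1(y).
\end{equation}

\begin{lemma}\label{lem_reduction}
If $f$ is bounded, real, measurable and vanishes outside $A$, then
\[
\Var\sum_jf(x_j)\le\bigl(2+2\|H_A\|\bigr)\int f^2R_1\,d\mu .
\]
\end{lemma}

\textbf{Proof:} Let $T(x,y)=R_2(x,y)-R_1(x)R_1(y)$. Fix $x\ne y$ and set
\[
a=\frac{\partial_x\kappa(x,y)}{\kappa(x,y)},\qquad p(t)=\partial_x\kappa(t,x)-a\,\kappa(t,x).
\]
Then $p\in V$, $p(y)=0$ and $p(x)=-R_1(x)$. By (\ref{reproducing}), $\omega(g,p)=g'(x)-ag(x)$ for all $g\in V$. Taking $g=p$ shows that $p'(x)=ap(x)$.

Let $s(t)=p(t)/(t-y)$. By (\ref{basic}),
\[
\int s^2\,d\mu=\omega(s,p)=s'(x)-as(x)=\frac{R_1(x)}{(x-y)^2}.
\]
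By (\ref{correlations}), $s(y)=p'(y)=T(x,y)/\kappa(x,y)$. Also $a=(x-y)^{-1}+\partial_xH(x,y)/H(x,y)$. A second use of (\ref{basic}) therefore gives
\[
2\int s\,H(\cdot,y)\,d\mu=s(y)+\partial_xH(x,y)-aH(x,y)
=\frac1{x-y}\Bigl(\frac{T(x,y)}{H(x,y)}-H(x,y)\Bigr).
\]
The Cauchy--Schwarz inequality and (\ref{sumrule}) now imply
\[
|T(x,y)|\le H(x,y)^2+2H(x,y)\sqrt{R_1(x)R_1(y)} .
\]
Insert this bound in the formula
\[
\Var\sum_jf(x_j)=\int f^2R_1\,d\mu+\iint f(x)f(y)T(x,y)\,d\mu(x)\,d\mu(y).
\]
By (\ref{sumrule}) and $2|f(x)f(y)|\le f(x)^2+f(y)^2$, the term $H^2$ contributes at most $\int f^2R_1\,d\mu$. The other term is twice the quadratic form of $H_A$ at the function $|f|\sqrt{R_1}$. $\square$

\medskip
To estimate $\|H_A\|$, we first bound the commutators of $H$ with the M\"obius maps of the line to the unit circle. The bound does not depend on the location or the scale of the map.

\begin{lemma}\label{lem_commutator}
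Let $c\in\R$ and $h>0$, and let $u$ be the operator of multiplication by
$u(x)=(x-c-ih)/(x-c+ih)$. Then $\|uH-Hu\|\le1$.
\end{lemma}

\textbf{Proof:} The kernel of the commutator is
\[
\frac{2ih\,\kappa(x,y)}{(x-c+ih)(y-c+ih)} .
\]
Let $d\tilde\mu=((x-c)^2+h^2)^{-1}d\mu$, and write $(\cdot,\cdot)_*$ and $\|\cdot\|_*$ for the inner product and norm of $L^2(\tilde\mu)$. The norm of the commutator is $2h$ times the norm of the operator with kernel $\kappa$ on $L^2(\tilde\mu)$. Define a real skew-symmetric operator $B$ on $V$ by $\omega(g,f)=(g,Bf)_*$. By (\ref{reproducing}), the operator with kernel $\kappa$ equals $B^{-1}$ on $V$, and it vanishes on the orthogonal complement. So it suffices to show that the least singular value $\sigma$ of $B$ is at least $2h$.

Since $B$ is skew-symmetric and invertible, the eigenspace of $-B^2$ for the eigenvalue $\sigma^2$ has dimension at least two. It therefore contains a polynomial $f\ne0$ with $f(c)=0$. Write $f=(x-c)r$. By (\ref{basic}),
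\[
\int r^2\,d\mu=\omega(r,f)\le\sigma\|r\|_*\|f\|_*
\le\frac{\sigma}{2h}\bigl(h^2\|r\|_*^2+\|f\|_*^2\bigr)
=\frac{\sigma}{2h}\int r^2\,d\mu .
\]
Hence $\sigma\ge2h$. $\square$

\medskip
The next step is a version of the IMS localization formula \cite[Section 3.1]{cfks}, with the M\"obius map adapted to the set.

\begin{lemma}\label{lem_norm}
If $m=\int_AR_1\,d\mu$, then $\|H_A\|\le2+\frac52\log^+m$.
\end{lemma}

\textbf{Proof:} Let $\psi(m)$ be the supremum of $\|H_A\|$ over the sets with $\int_AR_1\,d\mu\le m$. The operator $H_A$ is positive semidefinite with trace $\int_AR_1\,d\mu$, so $\psi(m)\le m$. We claim that
\begin{equation}\label{recursion}
\psi(m)\le\psi(2m/3)+1 .
\end{equation}
Iterating this $\lceil\log^+m/\log(3/2)\rceil$ times proves the lemma, because $1/\log(3/2)<5/2$.

Take a set $A$ with $0<\int_AR_1\,d\mu\le m$. Since $\mu$ has no atoms, there are points $y_1<y_2$ that cut $\R$ into three intervals $E_1,E_2,E_3$ of equal mass for the measure $\mathbf 1_AR_1\,d\mu$. In Lemma \ref{lem_commutator} choose
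\[
c=(y_1+y_2)/2,\qquad h=\sqrt3\,(y_2-y_1)/2 .
\]
Then $u$ maps $y_1,y_2,\infty$ to the cube roots of unity, so each $u(E_i)$ is an arc of length $2\pi/3$.

The boundary of the positive octant of the unit sphere in $\R^3$ consists of three arcs of length $\pi/2$. Map the unit circle onto it at constant speed $3/4$, sending $u(E_i)$ to the arc on which the $i$-th coordinate vanishes. Composing with $u$ gives a map $\chi=(\chi_1,\chi_2,\chi_3)$ on $\R$ with $\sum_i\chi_i^2=1$ and $\chi_i=0$ on $E_i$. The angle between $\chi(x)$ and $\chi(y)$ is at most the angle between $u(x)$ and $u(y)$. Hence
\[
0\le1-\chi(x)\cdot\chi(y)\le1-\operatorname{Re}\,u(x)\overline{u(y)} .
\]

Let $\varphi$ be a real unit vector in $L^2(\mu)$ vanishing outside $A$. Then
\[
\langle\varphi,H\varphi\rangle=\sum_{i=1}^3\langle\chi_i\varphi,H\chi_i\varphi\rangle
+\iint\bigl(1-\chi(x)\cdot\chi(y)\bigr)H(x,y)\varphi(x)\varphi(y)\,d\mu(x)\,d\mu(y).
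\]
The function $\chi_i\varphi$ vanishes outside $A\setminus E_i$, and $\sum_i\|\chi_i\varphi\|^2=1$. So the sum is at most $\psi(2m/3)$. Since $H$ is pointwise positive, the double integral is at most
\[
\operatorname{Re}\,\bigl\langle|\varphi|,(H-uH\bar u)|\varphi|\bigr\rangle\le\|Hu-uH\|\le1 .
\]
This proves (\ref{recursion}). $\square$

\medskip
\textbf{Proof of Theorem \ref{thm_var}:} Combine Lemmas \ref{lem_reduction} and \ref{lem_norm}, and note that $\int f^2R_1\,d\mu=\E\sum_jf(x_j)^2$. $\square$

\medskip
\textbf{Proof of Corollary \ref{cor_upper}:} Let $W=\cN_N(A)-m$. For real $t$, the second derivative of $\log\E e^{tW}$ is the variance of $\cN_N(A)$ in the symplectic ensemble with weight $we^{t\mathbf 1_A}$. By Theorem \ref{thm_var} it is at most $v$. Hence $\E e^{tW}\le e^{vt^2/2}$, which gives the tail bound.

For complex $t$ with $|t|\le2/(3\sqrt v)$, the inequality $|e^z-1-z|\le2(\cosh|z|-1)$ gives
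\[
|\E e^{tW}-1|\le2\bigl(e^{v|t|^2/2}-1\bigr)\le2(e^{2/9}-1)<1 .
\]
So $\E e^{tW}$ has no zeros in this disc. Suppose that $|\lambda_j|\ge2\sqrt v$. Then $|\lambda_j|>4$, and $t=\log(1-1/\lambda_j)$ satisfies $|t|\le4/(3|\lambda_j|)\le2/(3\sqrt v)$. But $\E e^{tW}=0$ by (\ref{pgf}), a contradiction. $\square$

\section{Example: the circular symplectic ensemble}\label{sec_cse}

The weight $w(x)=(1+x^2)^{1-2N}$ satisfies the condition of Definition \ref{def}. The map $e^{i\theta}=(x-i)/(x+i)$ transforms its ensemble into the circular symplectic ensemble, whose density is proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^4$. Jiang and Matsumoto \cite[Proposition 2(iii)]{jm} proved that for an absolute constant $c>0$ and all $N\ge12$,
\[
\E\Bigl|\sum_{j=1}^Ne^{iN\theta_j}\Bigr|^2\ge cN\log N .
\]

Let $A=\{\theta:\cos N\theta>0\}$. The expected number of points in $A$ is $N/2$, and the Fourier coefficients of $\mathbf 1_A$ at the frequencies $\pm N$ equal $1/\pi$. The variance of the count does not change when $A$ is rotated. Averaging over rotations and applying Bessel's inequality, we find
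\[
\Var\cN_N(A)\ge\frac{2}{\pi^2}\,\E\Bigl|\sum_{j=1}^Ne^{iN\theta_j}\Bigr|^2\ge\frac{2c}{\pi^2}\,N\log N .
\]
Thus the logarithms in Theorem \ref{thm_var} and Lemma \ref{lem_norm} cannot be improved. Up to a constant factor, no weight and no set give a larger variance than this example.

\appendix

\section{The kernel of a symplectic ensemble}

The formulas in this appendix are classical; see \cite{tw} for the correlation functions and \cite{bs} for kernels expressed as averages of characteristic polynomials.

Let $\Delta$ denote the Vandermonde determinant, and put
\[
Z_N=\frac1{N!}\int\Delta^4\,d\mu^{\otimes N},\qquad
\mathbf v(x)=(1,x,\dots,x^{2N-1}),\qquad
\Omega=\int\mathbf v(x)\wedge\mathbf v'(x)\,d\mu(x).
\]
The coefficient of the volume form in $\Omega^N/N!$ is the Pfaffian of the matrix of $\omega$ in the monomial basis. By the confluent Vandermonde formula it also equals $Z_N$. This is de Bruijn's identity \cite{db}. Since $Z_N>0$, the form $\omega$ is non-degenerate.

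Replace $\Omega$ by $\Omega+t\,\mathbf v(y)\wedge\mathbf v(x)$. This adds to $\omega(f,g)$ the term
\[
t\bigl(f(y)g(x)-f(x)g(y)\bigr)=t\,\omega\bigl(f,\ g(x)\kappa(\cdot,y)-g(y)\kappa(\cdot,x)\bigr).
\]
The operator applied to $g$ on the right has trace $2\kappa(x,y)$. So the logarithmic derivative of the Pfaffian at $t=0$ is $\kappa(x,y)$. On the other hand, the derivative of the Pfaffian is the coefficient of the volume form in $\mathbf v(y)\wedge\mathbf v(x)\wedge\Omega^{N-1}/(N-1)!$. The confluent Vandermonde formula now gives
\[
H(x,y)=\frac1{(N-1)!\,Z_N}\int\Delta(t_1,\dots,t_{N-1})^4\prod_{j=1}^{N-1}(x-t_j)^2(y-t_j)^2\,d\mu(t_j).
\]
This shows that $H$ is pointwise positive and positive semidefinite. It is the one-particle density matrix of the wave function $\Delta^2$, which Sutherland \cite{suth} computed in the translation-invariant case.

With respect to $\mu$, the quaternion kernel of the ensemble has the complex matrix representation
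\[
K_N(x,y)=\begin{pmatrix}\partial_x\kappa(x,y)&-\partial_x\partial_y\kappa(x,y)\\ \kappa(x,y)&-\partial_y\kappa(x,y)\end{pmatrix};
\]
see \cite{tw}. Expanding $\kappa$ in a symplectic basis of $V$ writes $K_N$ as a quasi-real projection of rank $N$, as is done for the Gaussian weight in \cite[Section 5.2]{kargin}. Finally, $K_N(x,x)$ is the scalar $H(x,x)$, and the quaternion determinant of order two equals $H(x,x)H(y,y)$ minus the ordinary determinant of the matrix above. This is (\ref{correlations}).

\end{document}
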